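# Group-Wise Learning Speed under Spurious Correlations, Jointly in Imbalance and Training Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a softmax classifier learns each group when the minority proportion $\varepsilon$ and the number of steps $T$ vary together. Lompo and Kenfack state that, for fixed $\varepsilon$ and learning rate $h$, the minority error is asymptotic to a constant times $1/(\varepsilon hT)$. We show that this constant is one end of a function of $\tau=\ln T/\ln(1/\varepsilon)$, and we compute that function for both groups at all but countably many $\tau$. The result covers arbitrary bounded separable group distributions, every initialization, every constant learning rate, and stochastic gradients. The fixed-$\varepsilon$ constants become correct only after $\varepsilon^{-\tau^*}$ steps. The sharp threshold $\tau^*$ can take any value in $[1,\infty]$, even under linear spurious correlation. For finite supports, we also give a necessary and sufficient condition for the fixed-$\varepsilon$ law itself.

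## 1 Introduction

A classifier trained on spuriously correlated data tends to fit the bias-aligned majority before the bias-conflicting minority. Methods such as Just Train Twice (Liu et al., 2021) use this delay to find the minority without group labels. The success of last-layer retraining (Kirichenko et al., 2023) makes a linear classifier on frozen features a natural model in which to quantify it.

In this model, Lompo & Kenfack (Theorem 4.1) state that there are positive constants, independent of $\varepsilon$, such that as $T\to\infty$

$$
\mathbb E_{\mathcal G_{\rm maj}}[1-p_y]\sim\frac{c_{\rm maj}}{(1-\varepsilon)hT},
\qquad
\mathbb E_{\mathcal G_{\rm min}}[1-p_y]\sim\frac{c_{\rm min}}{\varepsilon hT}.
\tag{1}
$$

Their argument addresses a noise-free case with identical margin densities, a constrained initialization and a horizon-dependent learning rate. Moreover, (1) sends $T$ to infinity with $\varepsilon$ fixed. It does not say how long training must last before the formula applies to a rare group, or what happens earlier.

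We answer both questions without those restrictions. The rescaled parameters follow a deterministic path $\Theta(\tau)$, and for $\tau>1$ the minority error is

$$
\frac{\tau\|\Theta'(\tau)\|^2-\Theta'(\tau)\cdot\Theta(\tau)+o(1)}{2\varepsilon hT}
$$

outside a countable set of exponents. A companion formula gives the majority error. Neither requires the data to be generic.

## 2 Problem Setup

A frozen extractor returns relevant features $\mathbf r$ and spurious features $\mathbf s$, and the label is $y\in\{-1,1\}$. Group 1 is the majority and group 2 the minority. Their proportions are $\pi_1=1-\varepsilon$ and $\pi_2=\varepsilon\in(0,1/2]$.

**Definition 2.1 (Group laws).** *Let $\mu_g$ be the law of $z=y(\mathbf r,\mathbf s)\in\mathbb R^d$ in group $g$, and let $K_g$ be its support. The margin of $u\in\mathbb R^d$ on group $g$ is $m_g(u)=\min_{z\in K_g}u\cdot z$.*

The linear spurious correlation model of Lompo & Kenfack takes $\mathbf s=A\mathbf r+\xi$ in group 1 and $\mathbf s=B\mathbf r+\xi$ in group 2. We use this structure only in examples.

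**Assumption 2.2 (Separability).** *The sets $K_1,K_2$ are compact, and some $u$ satisfies $m_1(u)>0$ and $m_2(u)>0$.*

We study sequences of training problems indexed by $n$. Problem $n$ has minority proportion $\varepsilon_n$ and runs for $T_n\to\infty$ steps.

**Assumption 2.3 (Training laws).** *The training law $\mu_g^n$ of group $g$ is supported in $K_g$ and converges weakly to $\mu_g$.*

This includes $\mu_g^n=\mu_g$, whether finitely supported or not. It also holds almost surely for growing i.i.d. samples, however slowly the minority sample grows.

**Definition 2.4 (Training exponent).** *The training exponent is $\tau=\lim_n \ln T_n/\ln(1/\varepsilon_n)\in[0,\infty]$.*

Every sequence has a subsequence along which this limit exists. A fixed $\varepsilon$ gives $\tau=\infty$.

## 3 Related Works

**Implicit Bias at Fixed Proportions.** Soudry et al. (2018) prove that gradient descent converges in direction to the hard-margin SVM. For generic finite datasets whose support vectors span the data, their Theorem 4 expresses the limiting sample losses through the SVM dual variables. The dual interpretation of the constants in (1), and the faster decay away from support vectors, are therefore already implicit in their work. Nacson et al. (2019) treat stochastic gradients, and Xu et al. (2021) show that fixed importance weights do not change the limiting direction. These limits hold the weights fixed.

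**Learning Speed Under Imbalance.** Bachoc et al. (2025) bound from below the extra training needed to learn a minority, for losses with nondegenerate critical points. The separable logistic loss has no critical point. We know of no earlier result that gives sharp group-wise constants for general separable data when $\varepsilon$ and $T$ vary together.

**Limit Paths.** The closest work in method is Xiao & Jia (2026). For a fixed finite dataset with fixed weights and a large initialization, they show that rescaled gradient descent first follows a flow that corrects negative margins, then a flow that increases the smallest margin. Our path has the same two-stage form. Here the large scale comes from imbalance, the first flow is constrained by the majority, and the second has a group-dependent offset. A limit path fixes the errors only up to factors $T^{o(1)}$. Our main step, Proposition C.5, recovers the exact constant of each group at a single iterate.

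**Tools.** The second flow is a sweeping process in the sense of Moreau (1977). We handle large learning rates with the split comparator of Wu et al. (2024). The monotonicity of the gradient norm of the logarithmic loss comes from Ji & Telgarsky (2021). For convergence of gradients to a least-norm point, see also Hirai & Sakabe (2024).

## 4 Main Results

Train a two-class linear softmax model with cross-entropy and learning rate $h$. Put $\theta=w_1-w_{-1}$ and $\sigma(m)=1/(1+e^{-m})$. Then $1-p_y=\sigma(-\theta\cdot z)$, and gradient descent reads

$$
\theta_{t+1}=\theta_t-2h\nabla L(\theta_t),\qquad
L(\theta)=\sum_g\pi_g\int\ln(1+e^{-\theta\cdot z})\,d\mu_g^n .
\tag{2}
$$

The error of group $g$ is $E_g(\theta)=\int\sigma(-\theta\cdot z)\,d\mu_g^n$.

Let $\hat\theta_1$ be the least-norm point of $D=\{m_1\ge1\}$, that is, the SVM of the majority. Let $\hat\theta$ be the least-norm point of $\{m_1\ge1,\ m_2\ge1\}$. A *dual measure* is a nonnegative measure $\nu$ on the disjoint union $K_1\sqcup K_2$, carried by $\{\hat\theta\cdot z=1\}$, with $\int z\,d\nu=\hat\theta$. By SVM duality these measures form a nonempty weakly compact set, and each has mass $\|\hat\theta\|^2$. Set

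$$
\kappa^-=\min_\nu\nu(K_2),\qquad \kappa^+=\max_\nu\nu(K_2).
$$

The limit path is built from the following classical result.

**Result adapted from Brezis (1973, Theorems 3.1 and 3.2).** *Let $f$ be proper, convex and lower semicontinuous, with $\partial f(u_0)\ne\emptyset$. There is a unique Lipschitz curve $u$ with $u(0)=u_0$ and $u'\in-\partial f(u)$ almost everywhere. Its right derivative exists everywhere, is the least-norm element of $-\partial f(u)$, and has nonincreasing norm. Moreover, $(f\circ u)'=-\|u'\|^2$ almost everywhere.*

Write $a_+=\max(a,0)$, let $\iota_D$ be the convex indicator of $D$, and define

$$
H(u)=\int(-u\cdot z)_+\,d\mu_2,\qquad M(u)=\min\{m_1(u),\ m_2(u)+1\}.
$$

Let $U$ be the flow of $H+\iota_D$ started at $\hat\theta_1$. It is constant if the majority SVM has nonnegative margin on the minority.

**Proposition 4.1 (The limit path).** *The flow $U$ converges to a point $U_\infty$. There is a unique Lipschitz curve $\Theta$ on $[1,\infty)$ with $\Theta(1)=U_\infty$, $M(\Theta(\tau))=\tau$ and, for almost every $\tau$,*

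$$
\Theta'(\tau)\cdot(u-\Theta(\tau))\ge0\quad\text{whenever }M(u)\ge\tau .
\tag{3}
$$

*Its right derivative $V(\tau)$ exists everywhere, has nondecreasing norm, and tends to $\hat\theta$. The functions*

$$
\kappa_2(\tau)=\tau\|V(\tau)\|^2-V(\tau)\cdot\Theta(\tau),\qquad
\kappa_1(\tau)=\|V(\tau)\|^2-\kappa_2(\tau)
\tag{4}
$$

*are nonnegative, and $\kappa_2(\tau)\to\kappa^-$ as $\tau\to\infty$. If $K_1,K_2$ are finite, then $V,\kappa_1,\kappa_2$ are piecewise constant with finitely many pieces.*

These objects depend only on $\mu_1$ and $\mu_2$. Call $\tau\in(1,\infty)$ *regular* if $\|V\|$ is continuous at $\tau$. By monotonicity, all but countably many $\tau>1$ are regular.

**Theorem 4.2.** *Suppose Assumptions 2.2 and 2.3 hold. Fix any $h>0$ and any $\theta_0$, and suppose the training exponent $\tau\neq1$ exists. Put*

$$
k_1=2(1-\varepsilon_n)hT_n\,E_1(\theta_{T_n}),\qquad k_2=2\varepsilon_nhT_n\,E_2(\theta_{T_n}).
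$$

*(i) If $\tau<1$, then $k_1\to\|\hat\theta_1\|^2$ and $k_2\to0$.*

*(ii) If $1<\tau<\infty$, then $k_1+k_2\le\|V(\tau)\|^2+o(1)$. If $\tau$ is regular, then*

$$
E_1(\theta_{T_n})=\frac{\kappa_1(\tau)+o(1)}{2(1-\varepsilon_n)hT_n},\qquad
E_2(\theta_{T_n})=\frac{\kappa_2(\tau)+o(1)}{2\varepsilon_nhT_n}.
$$

*(iii) If $\tau=\infty$, then $k_1+k_2\to\|\hat\theta\|^2$ and $\operatorname{dist}(k_2,[\kappa^-,\kappa^+])\to0$.*

*(iv) Let $u_\tau$ be $\hat\theta_1$, $\Theta(\tau)/\tau$ or $\hat\theta$ in these three cases respectively. Then*

$$
\theta_{T_n}/\ln T_n\to u_\tau,\qquad E_g(\theta_{T_n})=T_n^{-m_g(u_\tau)_++o(1)}.
$$

*All four statements hold in probability for stochastic gradient descent with i.i.d. mini-batches of any size drawn from $\pi_1\mu_1^n+\pi_2\mu_2^n$.*

Part (iv) gives the decay exponent even when a constant vanishes. Proposition 4.1 and Theorem 4.2 are proved in Appendices B and C.

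**Corollary 4.3 (When the fixed-$\varepsilon$ law is true).** *Let $\mu_g^n=\mu_g$. If*

$$
0<\kappa^-=\kappa^+<\|\hat\theta\|^2,
\tag{5}
$$

*then (1) holds for every fixed $\varepsilon\in(0,1/2]$, with $2c_{\rm min}=\kappa^-$ and $2c_{\rm maj}=\|\hat\theta\|^2-\kappa^-$. For finite supports, (5) is also necessary for (1) to hold with positive constants independent of $\varepsilon$.*

Sufficiency is Theorem 4.2(iii). Necessity is proved in Appendix D.

**Corollary 4.4 (When it starts to apply).** *Assume (5), and let $\tau^*=\inf\{\tau>1:V(\tau)=\hat\theta\}\in[1,\infty]$. If $\tau>\tau^*$, then $(k_1,k_2)\to(2c_{\rm maj},2c_{\rm min})$. If $1<\tau<\tau^*$, then $\limsup(k_1+k_2)<2c_{\rm maj}+2c_{\rm min}$.*

*Proof.* Appendix B shows that $\|V\|\le\|\hat\theta\|$, with equality only when $V=\hat\theta$. Beyond $\tau^*$, monotonicity gives $V=\hat\theta$. Thus $\kappa_2$ is constant there and equals its limit $\kappa^-$. Before $\tau^*$ we have $\|V\|<\|\hat\theta\|$. Apply Theorem 4.2. ∎

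## 5 Consequences for Generalization Under Distribution Shift

Consider the group-balanced test risk

$$
L_{\rm bal}(\theta)=\frac12\sum_g\int\ln(1+e^{-\theta\cdot z})\,d\mu_g .
$$

For $\tau>1$, both margins of $u_\tau$ are positive, so loss and error are uniformly equivalent on the supports. Lemma C.1 applies to $\mu_g$ as well as to $\mu_g^n$. Hence, even when training uses samples,

$$
L_{\rm bal}(\theta_T)=T^{-\min_g m_g(u_\tau)+o(1)}.
$$

When training uses the laws $\mu_g$ themselves, $\tau$ is regular and $\kappa_2(\tau)>0$, this sharpens to

$$
L_{\rm bal}(\theta_T)\sim\frac{\kappa_2(\tau)}{4\varepsilon hT}.
$$

Now assume (5), and allow any fixed $\varepsilon\in(0,1)$ by exchanging the groups. The leading coefficient of the worst-group error is $\max\{c_{\rm maj}/(1-\varepsilon),\,c_{\rm min}/\varepsilon\}$. It is smallest at

$$
\varepsilon^*=\kappa^-/\|\hat\theta\|^2 .
$$

The best proportion for a group is therefore its share of the SVM dual mass. The value $1/2$ in Lompo & Kenfack (Corollary 4.2) is correct exactly when the two shares agree.

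## 6 Examples

All three examples have linear spurious correlation.

### 6.1 Every Finite Threshold Occurs

Take $\xi=0$, and let $y\mathbf r$ have the same compact support $K$ in both groups, with SVM $\mathbf v$. Put $J_1r=(r,Ar)$ and $J_2r=(r,Br)$. Suppose

$$
J_1^\top J_1=\alpha I,\qquad J_2^\top J_2=\beta I,\qquad J_1^\top J_2=\gamma I,\qquad 0\le\gamma<\min(\alpha,\beta).
$$

A vector $\lambda_1J_1\mathbf v+\lambda_2J_2\mathbf v$ with $\lambda_g\ge0$ has margins $\alpha\lambda_1+\gamma\lambda_2$ and $\gamma\lambda_1+\beta\lambda_2$. Since $\mathbf v/\|\mathbf v\|^2\in\operatorname{conv}K$, every $u$ satisfies

$$
u\cdot J_g\mathbf v\ge\|\mathbf v\|^2m_g(u),
$$

with equality for vectors of the preceding form. It follows that $U_\infty=\hat\theta_1=J_1\mathbf v/\alpha$, and that $\hat\theta$ has coefficients

$$
\lambda_1=\frac{\beta-\gamma}{\alpha\beta-\gamma^2},\qquad
\lambda_2=\frac{\alpha-\gamma}{\alpha\beta-\gamma^2}.
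$$

The same inequality verifies (3) for

$$
\Theta(\tau)=\min(\tau,\tau^*)\,\hat\theta_1+(\tau-\tau^*)_+\,\hat\theta,\qquad
\tau^*=\frac{\alpha}{\alpha-\gamma}.
$$

The matrix $(J_1\ J_2)$ is injective. Every dual measure therefore has $\int_{K_g}z\,d\nu=\lambda_gJ_g\mathbf v$, and so $\nu(K_g)=\lambda_g\|\mathbf v\|^2$. Thus (5) holds, and Theorem 4.2 gives:

| Exponent | Majority error | Minority error |
|---|---|---|
| $\tau<\tau^*$, $\tau\ne1$ | $\sim\lVert\mathbf v\rVert^2/(2\alpha hT)$ | $T^{-\gamma/\alpha+o(1)}$ |
| $\tau>\tau^*$ | $\sim\lambda_1\lVert\mathbf v\rVert^2/(2(1-\varepsilon)hT)$ | $\sim\lambda_2\lVert\mathbf v\rVert^2/(2\varepsilon hT)$ |

For $1<\tau<\tau^*$, formula (1) is wrong by a power of $T$, although $\varepsilon T\to\infty$.

For isometries $A,B$, the threshold $\tau^*=2/(2-\gamma)$ takes every value in $[1,\infty)$. The computations in the appendix of Lompo & Kenfack use opposite isometries, which is the extreme case $\tau^*=1$.

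If $A^\top B=0$, then $\varepsilon^*=(\alpha-1)/(\alpha+\beta-2)$. This takes every value in $(0,1)$.

### 6.2 Noise Can Make the Threshold Infinite

Take $\mathbf r=y$, $A=(1,1)^\top$, $B=(1,-1)^\top$, and $\xi$ uniform on the disc of radius $1/2$. Then

$$
m_{1,2}(u)=u_0+u_1\pm u_2-\tfrac12\sqrt{u_1^2+u_2^2}.
$$

The least-norm point of $\operatorname{conv}(K_1\cup K_2)$ is $(1,\frac12,0)$. Hence $\hat\theta=(\frac45,\frac25,0)$, and the unique dual measure puts mass $\frac25$ on each of $(1,\frac12,\pm1)$. In particular $c_{\rm maj}=c_{\rm min}$.

For large $\tau$ both $\kappa_g(\tau)$ are positive, so both groups attain the minimum defining $M$, by (9) below. This forces $\Theta_2=\frac12$ and $V_2=0$.

Let $(n_1,n_2)$ be the unit vector along $(\Theta_1,\Theta_2)$. The minimizing points are $(1,\,1-n_1/2,\,\pm1-n_2/2)$. By (9), $V$ is their combination with weights $\kappa_1,\kappa_2$. Since $\Theta_1\sim2\tau/5$,

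$$
\kappa_1(\tau)-\kappa_2(\tau)=\tfrac12n_2\,\big(\kappa_1(\tau)+\kappa_2(\tau)\big)\sim\frac1{2\tau}.
$$

Thus $\tau^*=\infty$. Law (1) holds for each fixed $\varepsilon$, yet it fails at $T=\varepsilon^{-\tau}$ for every finite $\tau>1$.

### 6.3 The Minority Can Be Faster

Take scalar features, $A=1$, $B=5$, $\xi=0$, and $y\mathbf r$ uniform on $[1,2]$. The spurious features of the two groups are separated. Here $\hat\theta=(\frac12,\frac12)$ and $m_2(\hat\theta)=3$, so $E_2=T^{-3+o(1)}$ for every fixed $\varepsilon$. Group separation alone therefore does not imply (1).

## 7 Discussion

When both constants in (4) are positive at a regular $\tau$, the minority error exceeds the majority error by a factor of order $1/\varepsilon$. This supports identifying groups through their errors. The examples show that the factor depends on the stopping time and that the ordering can reverse.

The result has limits. We give no error asymptotics at $\tau=1$. At nonregular exponents, or when a constant vanishes, we obtain the decay exponent but no exact equivalent. At $\tau=\infty$ with $\kappa^-<\kappa^+$, the individual constants are only confined to an interval. The dimension is fixed, and the $o(1)$ terms are not quantified.

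## 8 Conclusion

Group-wise learning speed depends on imbalance through the factor $1/\varepsilon$ and also through the ratio $\ln T/\ln(1/\varepsilon)$. Formula (4) describes the second dependence, and $\tau^*$ marks the point beyond which it disappears.

## References

F. Bachoc, J. Bolte, R. Boustany, and J.-M. Loubes. When majority rules, minority loses: bias amplification of gradient descent. *NeurIPS*, 2025.

H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

H. Hirai and K. Sakabe. Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. arXiv:2404.09746, 2024.

Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. *ALT*, 2021.

P. Kirichenko, P. Izmailov, and A. G. Wilson. Last layer re-training is sufficient for robustness to spurious correlations. *ICLR*, 2023.

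E. Z. Liu, B. Haghgoo, A. S. Chen, A. Raghunathan, P. W. Koh, S. Sagawa, P. Liang, and C. Finn. Just train twice: Improving group robustness without training group information. *ICML*, 2021.

B. A. Lompo and P. Kenfack. Characterizing gradient descent dynamics under spurious correlations. Preprint.

J.-J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *Journal of Differential Equations*, 26:347–374, 1977.

M. S. Nacson, N. Srebro, and D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. *AISTATS*, 2019.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19(70):1–57, 2018.

J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

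J. Xiao and H. Jia. Ideal paths for approximating logistic gradient descent trajectories at large initialization. arXiv:2610.04142, 2026.

D. Xu, Y. Ye, and C. Ruan. Understanding the role of importance weighting for deep learning. *ICLR*, 2021.

# Appendix

## A Notations

We usually drop the index $n$. Put

$$
\eta=2h,\qquad \rho=\max_{K_1\cup K_2}\|z\|,\qquad G=\pi_1E_1+\pi_2E_2\le1,\qquad \ell(m)=\ln(1+e^{-m}).
$$

We use the elementary bounds

$$
\tfrac12e^{-m_+}\le\sigma(-m)\le e^{-m_+},\qquad
\sigma(-m)\le\ell(m)\le e^{-m},\qquad
0\le\ell(m)-(-m)_+\le\ln2 .
\tag{6}
$$

Each $m_g$ is concave and $\rho$-Lipschitz, and

$$
m_g(u+\delta\hat\theta)\ge m_g(u)+\delta\qquad(\delta\ge0).
\tag{7}
$$

By SVM duality, $P^*=\hat\theta/\|\hat\theta\|^2$ is the least-norm point of $\operatorname{conv}(K_1\cup K_2)$.

## B Proof of Proposition 4.1

**Step 1: The correction flow.** The curve $U$ stays in $D$ and satisfies, almost everywhere,

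$$
U'\cdot(U-u)\le H(u)-H(U)\qquad(u\in D).
\tag{8}
$$

Taking $u=\hat\theta$ shows that $U$ is bounded and $\int_0^\infty H(U)<\infty$. So $U$ has a limit point $U_\infty\in D$ with $H(U_\infty)=0$. Taking $u=U_\infty$ shows that the distance to this point is nonincreasing, which gives convergence. Since $\mu_2$ has support $K_2$, we have $m_2(U_\infty)\ge0$, and so $M(U_\infty)\ge1$.

The function $H+\iota_D$ vanishes on the open set $\{M>1\}$, so $U$ is constant on every interval spent in that set. As $U$ is continuous and starts outside the set, it never enters. Hence $M(U_\infty)=1$.

**Step 2: Construction of $\Theta$.** Put $a_1=0$ and $a_2=1$. Call $z\in K_g$ *active* at $u$ if $u\cdot z+a_g=M(u)$. The superdifferential of $M$ at $u$ is the convex hull of the active points.

Let $Y$ be the flow of $-M$ from $U_\infty$. Its right derivative $P(r)$ is the least-norm point of this hull at $Y(r)$. In particular $\|P^*\|\le\|P\|\le\rho$, and the first inequality is strict unless $P=P^*$. The map

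$$
r\mapsto M(Y(r))=1+\int_0^r\|P\|^2
$$

is a bi-Lipschitz bijection onto $[1,\infty)$. Define $\Theta(M(Y(r)))=Y(r)$.

The superdifferential has a closed graph, and its least-norm point is unique. Since $\|P\|$ is nonincreasing, $P$ is right-continuous, and it is continuous wherever $\|P\|$ is. Thus $V=P/\|P\|^2$ has nondecreasing norm, at most $\|\hat\theta\|$, and $\Theta$ is differentiable at each regular point.

The supergradient inequality gives (3). Two solutions of (3) satisfy $(\Theta'-\tilde\Theta')\cdot(\Theta-\tilde\Theta)\le0$, which proves uniqueness.

Let $q$ be any probability measure on the active points with mean $P$. Averaging $\Theta\cdot z=\tau-a_g$ gives $\Theta\cdot P=\tau-q(K_2)$. Consequently

$$
\kappa_g(\tau)=\|V\|^2q(K_g),\qquad V=\|V\|^2\int z\,dq .
\tag{9}
$$

In particular $\kappa_g\ge0$. The group masses of $q$ are determined even when $q$ is not unique.

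**Step 3: The limit $\tau\to\infty$.** Put $f=\|P\|^2-\|P^*\|^2$. The projection inequality $P\cdot P^*\ge\|P^*\|^2$ gives $\|P-P^*\|^2\le f$.

Let $b^*=\kappa^-/\|\hat\theta\|^2$. Averaging $M(Y)\le Y\cdot z+a_g$ against a normalized dual measure attaining $\kappa^-$ gives

$$
\Gamma:=P^*\cdot Y+b^*-M(Y)\ge0 .
$$

Also $\Gamma'=P^*\cdot P-\|P\|^2\le-f/2$ almost everywhere. So $f$ is integrable. Being nonincreasing, it is $o(1/r)$. Therefore

$$
P=P^*+o(r^{-1/2}),\qquad Y=rP^*+o(r^{1/2}),
$$

and $V\to\hat\theta$. With $q$ as in (9), the inequality $\Gamma\ge0$ becomes

$$
q(K_2)-b^*\le(P^*-P)\cdot Y=r(P^*-P)\cdot P^*+o(1)\le o(1).
$$

Conversely, every weak limit of $q$ has mean $P^*$, so it is carried by $\{\hat\theta\cdot z=1\}$. It is thus a normalized dual measure and gives $K_2$ mass at least $b^*$. Hence $\kappa_2\to\kappa^-$.

**Step 4: Finite supports.** In this case $P$ takes finitely many values. Its monotone norm has finitely many jumps. Between them $P$ is continuous, hence constant. On each such piece $\Theta$ is affine, so the functions in (4) are constant. ∎

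## C Proof of Theorem 4.2

We treat the three regimes together, using the following scales, group sets, offsets and paths.

| Regime | $R$ | $I$ | Offsets | $x(s)$ | $s_0$ | $\bar s$ |
|---|---|---|---|---|---|---|
| $\tau<1$ | $\ln T$ | $\{1\}$ | $a_1=0$ | $s\hat\theta_1$ | $0$ | $1$ |
| $1<\tau<\infty$ | $\ln(1/\varepsilon)$ | $\{1,2\}$ | $a_1=0,\ a_2=1$ | $\Theta(s)$ | $1$ | $\tau$ |
| $\tau=\infty$ | $\ln T$ | $\{1,2\}$ | $a_1=a_2=0$ | $s\hat\theta$ | $0$ | $1$ |

Put $F(u)=\min_{g\in I}(m_g(u)+a_g)$. In every row, $R\to\infty$, $\ln T/R\to\bar s$, and $\pi_g=e^{-a_gR+o(R)}$ for $g\in I$. Moreover $F(x(s))=s$ and, for almost every $s>s_0$,

$$
x'(s)\cdot(u-x(s))\ge0\quad\text{whenever }F(u)\ge s .
\tag{10}
$$

In the first and last rows, (10) is the optimality condition of the SVM.

### C.1 Two Basic Estimates

**Lemma C.1.** *Uniformly for $u$ in bounded sets,*

$$
\frac1R\ln\int e^{-Ru\cdot z}d\mu_g^n\to-m_g(u),\qquad
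\frac1R\ln E_g(Ru)\to-m_g(u)_+ .
$$

*Proof.* The upper bounds follow from (6) and $\operatorname{supp}\mu_g^n\subset K_g$. For $\delta>0$, the open set $\{z:u\cdot z<m_g(u)+\delta\}$ has positive $\mu_g$-mass. By weak convergence, its $\mu_g^n$-mass is bounded below for large $n$. This gives the lower bounds for each $u$. All the functions involved are $\rho$-Lipschitz in $u$, so the convergence is uniform on bounded sets. ∎

Define $X_t=(\theta_t-\frac12\eta\rho^2\hat\theta)/R=\theta_t/R+O(1/R)$.

**Lemma C.2.** *For every $u$ and all $t\le t'$,*

$$
\|X_{t'}-u\|^2+\frac{2\eta}{R^2}\sum_{j=t}^{t'-1}L(\theta_j)
\le\|X_t-u\|^2+\frac{2\eta(t'-t)}{R^2}L(Ru).
\tag{11}
$$

*Proof.* We follow the split-comparator argument of Wu et al. (2024). With $\nabla L$ and $G$ evaluated at $\theta_j$,

$$
R^2\big(\|X_{j+1}-u\|^2-\|X_j-u\|^2\big)
=2\eta\nabla L\cdot(Ru-\theta_j)+\eta^2\big(\rho^2\nabla L\cdot\hat\theta+\|\nabla L\|^2\big).
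$$

The last bracket is at most $\rho^2(G^2-G)\le0$. By convexity, the first term is at most $2\eta(L(Ru)-L(\theta_j))$. Sum over $j$. ∎

### C.2 Following a Moving Margin Constraint

**Lemma C.3.** *Take $I,a_g,s_0,x$ from any row of the table. Take any $s_1>s_0$ and any scale $R\to\infty$ with $\pi_g=e^{-a_gR+o(R)}$ for $g\in I$. Assume:*

*(a) $e^{sR}L(Ru)=o(R^2)$ for each fixed $s\in(s_0,s_1]$ and each fixed $u$ with $F(u)\ge s$;*

*(b) $X_{t^0}\to x(s_0)$ for some times $t^0$ with $\ln t^0/R\to s_0$.*

*Then $X_{t_n}\to x(s)$ whenever $t_n\le e^{s_1R}$ and $\ln t_n/R\to s\in(s_0,s_1]$.*

*Proof.* We show that every subsequence has a further subsequence along which the conclusion holds.

**Step 1: Compactness.** By (11) and (a), whenever $F(u)\ge s$,

$$
\|X_{t'}-u\|^2\le\|X_t-u\|^2+o(1)\quad\text{uniformly for }t\le t'\le e^{sR}.
\tag{12}
$$

Taking $t=0$ and $u=s_1\hat\theta$ in (11) shows that, up to time $e^{s_1R}$, the $X_t$ are bounded and $\sum_jL(\theta_j)=O(R^2)$.

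Put $t(s)=\lfloor e^{sR}\rfloor$ for $s>s_0$, and $t(s_0)=t^0$. Extract a subsequence along which $X_{t(s)}\to\zeta(s)$ on a countable dense subset of $[s_0,s_1]$ containing both endpoints.

**Step 2: Feasibility.** Take $s>s_0$ in this set. Some $j\in[t(s)/2,t(s))$ has $L(\theta_j)=O(R^2e^{-sR})$. Pass to a further subsequence with $X_j\to u$.

Since $L\ge\pi_gE_g$, Lemma C.1 gives $a_g+m_g(u)_+\ge s$ for $g\in I$. As $s>a_g$, this means $F(u)\ge s$. Applying (12) from $j$ to $t(s)$ gives $\zeta(s)=u$. Hence $F(\zeta(s))\ge s$. The same holds at $s_0$, by (b).

**Step 3: Continuity.** For $s<s'$ in the dense set, (7) allows the choice $u=\zeta(s)+(s'-s)\hat\theta$ in (12) at level $s'$. It gives

$$
\limsup_n\max_{t(s)\le t\le t(s')}\|X_t-\zeta(s)\|\le2\|\hat\theta\|(s'-s).
$$

Thus $\zeta$ extends to a Lipschitz curve with $F(\zeta(s))\ge s$, and $X_{t_n}\to\zeta(s)$ for every sequence in the statement.

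**Step 4: Identification.** Let $\zeta$ be differentiable at $s\in(s_0,s_1)$, and let $F(u)\ge s$. By (7) and (12), the distance from $\zeta$ to $u+\delta\hat\theta$ is nonincreasing on $[s,s+\delta]$. Differentiating at $s$ and letting $\delta\to0$ gives $\zeta'(s)\cdot(u-\zeta(s))\ge0$.

Take $u=x(s)$ here and $u=\zeta(s)$ in (10). Adding the two inequalities gives $\frac{d}{ds}\|\zeta-x\|^2\le0$ almost everywhere. Since $\zeta(s_0)=x(s_0)$, we conclude that $\zeta=x$. ∎

### C.3 Convergence of the Parameters

**Proposition C.4.** *In each regime, $\max_{t\le T}\|\theta_t\|=O(R)$. Fix $s_-\in(s_0,\bar s)$, and put $t_-=\lceil e^{s_-R}\rceil$ and $W=\{t_-,\dots,T\}$. Then*

$$
\max_{t\in W}\|\theta_t/R-x(\ln t/R)\|\to0 .
\tag{13}
$$

*Proof.* It suffices to check the hypotheses of Lemma C.3. Step 1 of its proof gives the bound, and convergence along every sequence of times gives (13).

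If $\tau=\infty$, take $s_1=1$ and $t^0=1$. Then (a) holds because $L(Ru)\le e^{-sR}$.

If $\tau<1$, make the same choices. For large $n$ we have $\varepsilon e^R\le1$. So, for $m_1(u)\ge s$ and $s\le1$,

$$
e^{sR}L(Ru)\le1+\varepsilon e^R(\ln2+\rho R\|u\|)=O(R).
\tag{14}
$$

Now let $1<\tau<\infty$, $R=\ln(1/\varepsilon)$ and $s_1=\tau+1$. Here (a) follows from $L(Ru)\le2e^{-sR}$. We establish (b) in three steps.

**Step 1: Up to time $1/\varepsilon$.** Bound (14) also holds at this scale. Lemma C.3, applied with the first row and the endpoint $1$, gives $X_{t_*}\to\hat\theta_1$ for $t_*=\lfloor1/\varepsilon\rfloor$.

**Step 2: Compactness of the correction phase.** Put $\Delta=\eta\varepsilon/R$ and $t[r]=t_*+\lfloor r/\Delta\rfloor$. The analogue of $H$ for $\mu_2^n$ converges to $H$ uniformly on bounded sets, by weak convergence and a common Lipschitz bound. For fixed $u\in D$, (6) gives $L(Ru)\le\varepsilon R(H(u)+o(1))$. So (11) yields

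$$
\|X_{t'}-u\|^2+\frac{2\eta}{R^2}\sum_{j=t}^{t'-1}L(\theta_j)
\le\|X_t-u\|^2+2\Delta(t'-t)\big(H(u)+o(1)\big).
\tag{15}
$$

Taking $t=0$ and $u=\hat\theta$ shows that, up to time $t[r]$, the $X_t$ are bounded and $\sum_jL(\theta_j)=O(R^2)$.

Extract limits $X_{t[r]}\to\zeta(r)$ for rational $r\ge0$. They satisfy $\zeta(0)=\hat\theta_1$ and $\|\zeta(r)-\hat\theta\|\le\|\hat\theta\|$.

Among the $t_*$ steps preceding $t[r]$, some $j$ has $L(\theta_j)=O(R^2e^{-R})$. By Lemma C.1, any limit point $u$ of $X_j$ lies in $D$. Since $\Delta t_*\to0$, (15) applied from $j$ to $t[r]$ gives $\zeta(r)=u\in D$.

We may therefore take $u=\zeta(r)$ in (15), which gives

$$
\limsup_n\max_{t[r]\le t\le t[r']}\|X_t-\zeta(r)\|^2\le2(r'-r)H(\zeta(r)).
$$

Hence $X_{t[r]}$ converges locally uniformly to a continuous curve $\zeta$ in $D$.

**Step 3: Identification.** By (6), $L(\theta_j)\ge\varepsilon R(H(X_j)-o(1))$. Passing to the limit in (15),

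$$
\|\zeta(r')-u\|^2-\|\zeta(r)-u\|^2\le2\int_r^{r'}\big(H(u)-H(\zeta)\big)\qquad(u\in D).
\tag{16}
$$

Take $u=\zeta(r)$ and put $\omega=\max_{[r,r']}\|\zeta-\zeta(r)\|$. Since $H$ is $\rho$-Lipschitz, $\omega^2\le2\rho(r'-r)\omega$. So $\zeta$ is Lipschitz. Differentiating (16) gives (8), and uniqueness of the flow gives $\zeta=U$.

Thus $X_{t[r]}\to U(r)$ along the full sequence, for every $r$. Choose $r_n\to\infty$ slowly enough that $r_n\le R$ and $X_{t[r_n]}\to U_\infty$. Then $t^0=t[r_n]$ satisfies (b). ∎

### C.4 From the Path to the Exact Constants

Define the convex function

$$
\varphi(\theta)=\ln\sum_{g\in I}\pi_g\int e^{-\theta\cdot z}d\mu_g^n .
$$

Let $q_t$ be the probability measure on $\bigsqcup_{g\in I}K_g$ that equals $\pi_ge^{-\theta_t\cdot z-\varphi(\theta_t)}d\mu_g^n$ on $K_g$. Its mean is $p_t=-\nabla\varphi(\theta_t)$. Since $\hat\theta\cdot p_t\ge1$, we have $1/\|\hat\theta\|\le\|p_t\|\le\rho$.

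Let $V$ be the right derivative of $x$ at $\bar s$. Call $z\in K_g$, for $g\in I$, *active* if $x(\bar s)\cdot z+a_g=\bar s$. Every active point satisfies $V\cdot z\ge1$. This is the SVM constraint in the first and last rows, and the projection inequality $P\cdot z\ge\|P\|^2$ in the middle row.

**Proposition C.5.** *Let $(\theta_t)_{t\in W}$ be any solutions of (2) that satisfy (13). Then*

$$
\eta Te^{\varphi(\theta_T)}\le\|V\|^2+o(1).
$$

*If $x$ is differentiable at $\bar s$, then $\eta Te^{\varphi(\theta_T)}\to\|V\|^2$, and every weak limit of $q_T$ is carried by the active points and has mean $V/\|V\|^2$.*

*Proof.* All estimates below are uniform on $W$.

**Step 1: The norm of $p_t$ is almost nonincreasing.** Lemma C.1, (13) and $F(x(s))=s$ give

$$
\varphi(\theta_t)=-\ln t+o(R).
\tag{17}
$$

For $g\in I$, all margins on $K_g$ are at least $(s_--a_g-o(1))R$, and $s_->a_g$. Replacing $\sigma(-m)$ by $e^{-m}$ therefore makes an exponentially small relative error. When $\tau<1$, the minority gradient divided by $e^{\varphi}$ has norm at most $\rho\varepsilon Te^{o(R)}$, which is also exponentially small.

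With $\hat\eta_t=\eta e^{\varphi(\theta_t)}$, there is thus $c>0$ such that

$$
\theta_{t+1}-\theta_t=\hat\eta_t(p_t+e_t),\qquad \hat\eta_t+\|e_t\|\le e^{-cR}.
$$

Taking the inner product with $\hat\theta$ and summing shows that $\sum_{t=t_-}^{T-1}\hat\eta_t=O(R)$.

The Hessian of $\varphi$ is a covariance matrix, with eigenvalues in $[0,\rho^2]$. Let $\Sigma_t$ be its average over the segment from $\theta_t$ to $\theta_{t+1}$. Then

$$
p_{t+1}=p_t-\hat\eta_t\Sigma_t(p_t+e_t),
$$

so $\|p_{t+1}\|\le\|p_t\|+\rho^2\hat\eta_te^{-cR}$ for large $n$. Summing,

$$
\|p_{t'}\|\le\|p_t\|+o(1)\qquad(t\le t'\text{ in }W).
\tag{18}
$$

Taylor's formula also gives

$$
\varphi(\theta_t)-\varphi(\theta_{t+1})
=(1+o(1))\,\hat\eta_t\|p_t\|^2
=(1+o(1))\,\|p_t\|\,\|\theta_{t+1}-\theta_t\|.
\tag{19}
$$

**Step 2: The limit of $p_t$.** Take any $t_n\in W$ with $\ln t_n/R\to\bar s$. Pass to a subsequence along which $q_{t_n}$ converges weakly to some $q$, with mean $p$. By (13) and (17), the density of $q_{t_n}$ with respect to $\mu_g^n$ is

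$$
\exp\big(-R\,[\,x(\bar s)\cdot z+a_g-\bar s+o(1)\,]\big).
$$

So $q$ is carried by the active points, and $V\cdot p\ge1$. In particular $\|p\|\ge1/\|V\|$.

Fix a small $\delta>0$ and sum (19) from $\lceil e^{(\bar s-\delta)R}\rceil$ to $t_n-1$. The left side is $\delta R+o(R)$, by (17). On the right, (18) gives $\|p_t\|\ge\|p\|-o(1)$. The triangle inequality and (13) then yield

$$
\delta\ge\|p\|\,\|x(\bar s)-x(\bar s-\delta)\|.
$$

If $x$ is differentiable at $\bar s$, letting $\delta\to0$ gives $\|p\|\le1/\|V\|$. Together with $V\cdot p\ge1$, this forces $p=V/\|V\|^2$.

**Step 3: The size of the loss.** By (19) and $\hat\eta_t\to0$,

$$
e^{-\varphi(\theta_{t+1})}-e^{-\varphi(\theta_t)}=(1+o(1))\,\eta\|p_t\|^2 .
$$

By (17), $e^{-\varphi(\theta_{t_-})}=o(T)$. Therefore

$$
\frac{e^{-\varphi(\theta_T)}}{\eta T}=\frac1T\sum_{t=t_-}^{T-1}\|p_t\|^2+o(1).
$$

Fix $\lambda\in(0,1)$. Step 2 applies to every sequence in $[\lambda T,T]$. Uniformly on that interval, $\|p_t\|\ge1/\|V\|-o(1)$, and $\|p_t\|\to1/\|V\|$ in the differentiable case. The earlier terms contribute between $0$ and $\lambda\rho^2$. Let $\lambda\to0$. ∎

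### C.5 Conclusion of the Proof

Part (iv) follows from Proposition C.4 and Lemma C.1.

For $g\in I$, the margins on $K_g$ tend to infinity uniformly, so

$$
k_g=(1+o(1))\,\eta Te^{\varphi(\theta_T)}\,q_T(K_g).
$$

We apply Proposition C.5 in each regime.

- If $\tau<1$, then $V=\hat\theta_1$ and $q_T(K_1)=1$. Also $k_2\le\eta\varepsilon T\to0$. This proves (i).
- If $1<\tau<\infty$, the bound on $k_1+k_2$ is immediate. At a regular $\tau$, every weak limit of $q_T$ satisfies (9), so $k_g\to\kappa_g(\tau)$. This proves (ii).
- If $\tau=\infty$, then $V=\hat\theta$, and every weak limit of $\eta Te^{\varphi(\theta_T)}q_T$ is a dual measure. This proves (iii). ∎

### C.6 Extension to Stochastic Gradients

Let $S_t$ be the stochastic iterates and $\theta_t$ the full-batch iterates, with $S_0=\theta_0$. Put

$$
Q(\theta)=\sum_g\pi_g\int\sigma(-\theta\cdot z)^2d\mu_g^n\le G(\theta).
$$

By Jensen's inequality, both full and mini-batch gradients have second moment at most $\rho^2Q$. Let $\tilde\theta_t$ be any adapted sequence that follows (2), and write $\mathbb E_t$ for expectation given the past. Monotonicity of $\nabla L$ gives

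$$
\mathbb E_t\|S_{t+1}-\tilde\theta_{t+1}\|^2
\le\|S_t-\tilde\theta_t\|^2+2\eta^2\rho^2\big(Q(S_t)+Q(\tilde\theta_t)\big).
\tag{20}
$$

**Step 1: A coarse coupling.** Take $\tilde\theta=\theta$. Stop at the first time $N$ at which $\|S_t-\theta_t\|>R^{2/3}$, or at $T$ if there is none. Steps are bounded, so $S_N$ and $\theta_N$ are $O(R)$.

We have $\eta G(S_t)\le\mathbb E_t[\hat\theta\cdot(S_{t+1}-S_t)]$, and likewise for $\theta_t$. Summing (20) up to $N$ therefore gives $\mathbb E\|S_N-\theta_N\|^2=O(R)$. By Markov's inequality,

$$
\max_{t\le T}\|S_t-\theta_t\|\le R^{2/3}
$$

with probability tending to one. This proves (iv).

**Step 2: A fine coupling.** Now start the full-batch sequence at time $t_-$, from $\tilde\theta_{t_-}=S_{t_-}$. Stop at the first time $N'\ge t_-$ at which $\|S_t-\theta_t\|>R^{2/3}$ or $\|S_t-\tilde\theta_t\|>1$, or at $T$ if there is none.

For $t\in W$ and $\|\theta-\theta_t\|\le R^{2/3}+1$, the margin bound and (17) give, for some $c>0$,

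$$
Q(\theta)\le \frac{e^{-cR}}{t}+\varepsilon\,\mathbf 1_{\{\tau<1\}} .
$$

These bounds sum to $o(1)$ over $W$. Hence (20) gives $\mathbb E\|S_{N'}-\tilde\theta_{N'}\|^2\to0$. With probability tending to one, neither stopping inequality occurs on $W$. In that event $\tilde\theta_t$ stays within $R^{2/3}+1$ of $\theta_t$. Moreover $\|S_T-\tilde\theta_T\|\to0$ in probability.

Proposition C.5 and its consequences in Section C.5 hold uniformly over full-batch trajectories in this neighborhood. Otherwise, choosing a violating trajectory for each $n$ would contradict the proposition. Finally, $\ln E_g$ is $\rho$-Lipschitz, so $E_g(S_T)/E_g(\tilde\theta_T)\to1$ in probability. Parts (i)–(iii) follow. ∎

## D Necessity in Corollary 4.3

If $\kappa^-=\kappa^+\in\{0,\|\hat\theta\|^2\}$, Theorem 4.2(iii) makes one constant zero, so (1) fails. It remains to treat $\kappa^-<\kappa^+$.

List the points of $K_1\sqcup K_2$ as $z_i$, with weights $\omega_i=\pi_g\mu_g(\{z_i\})$. Fix $\varepsilon$, and put

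$$
\nu_{t,i}=\eta t\,\omega_ie^{-\theta_t\cdot z_i}.
$$

By Section C.5, this sequence is bounded, and any limit point $\nu$ is a dual measure. Its minority mass $k=\nu(K_2)$ is a limit point of $k_2$.

Let $\nu'$ be another dual measure and put $\delta=\nu'-\nu$. Then $\sum_i\delta_i=0$ and $\sum_i\delta_iz_i=0$. So, for every $t\ge1$,

$$
\sum_i\delta_i\ln\nu_{t,i}=\sum_i\delta_i\ln\omega_i .
\tag{21}
$$

An index with $\nu_i=0<\nu_i'$ would send the left side to $-\infty$ along the subsequence. Hence $\operatorname{supp}\nu'\subset\operatorname{supp}\nu$, and $\nu-\lambda\delta$ is a dual measure for small $\lambda>0$.

First choose $\nu'$ attaining $\kappa^+$. If $k=\kappa^-$, then $\nu-\lambda\delta$ has minority mass below $\kappa^-$, which is impossible. Thus $k>\kappa^-$ for every $\varepsilon$.

Next choose $\nu'$ attaining $\kappa^-$. The limit of the left side of (21) is bounded above independently of $\varepsilon$, because $\nu_i\le\|\hat\theta\|^2$ and $-\nu_i\ln\nu_i\le1/e$. The right side equals

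$$
(k-\kappa^-)\ln\frac{1-\varepsilon}{\varepsilon}+O(1),
$$

with the $O(1)$ uniform in $\varepsilon$. For $\varepsilon<1/2$ we obtain

$$
0<k-\kappa^-\le\frac{C}{\ln((1-\varepsilon)/\varepsilon)},
$$

where $C$ does not depend on $\varepsilon$. No single value of $k$ satisfies this for all small $\varepsilon$. So (1) cannot hold with constants independent of $\varepsilon$. ∎
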